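# Short Proofs of Induced Norm Bounds of Linear Systems for Nonnegative Input Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_{p+}$ induced norm of a linear system is its $L_p$ gain over nonnegative inputs. Ebihara et al. proved that, for $1\le p\le\infty$, its smallest possible ratio to the $L_p$ induced norm over nonzero stable linear systems is $2^{1/p-1}$, and that $1-e^{-Ls}$ attains this ratio for every $L>0$. We obtain this theorem from one closed chain of three inequalities, treating all $p$ together and evaluating no integral. We also shorten the proofs of their upper and lower bounds on the $L_{2+}$ induced norm. For stable finite-dimensional systems, monotonicity of the upper bounds follows by padding a certificate with zeros. For stable causal time-invariant systems whose peak gain is attained, one inequality for periodic inputs gives the lower bounds. When the peak is at infinite frequency, the original multi-input prescription can fail; we give a counterexample and prove a corrected version.

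## 1 Introduction

Restricting the inputs of a linear system to be nonnegative can lower its gain. The resulting $L_{p+}$ induced norm gives, for $p=2$, a small-gain test for feedback loops with rectified linear units [4]. For positive systems the restriction leaves the $L_2$ gain unchanged [5, Section 5].

The same quantity is known in ordered Banach spaces as the Robinson norm. For a closed generating cone it is equivalent to the operator norm, as one sees by writing an input as a difference of positive elements. See [6, Definition 4.3 and Proposition 4.4], which traces the observation to Batty and Robinson.

Building on [2,3], Ebihara, Sebe, Waki, Peaucelle, Tarbouriech, Magron and Hagiwara [1] found the sharp equivalence constant for linear systems on $L_p$, together with a single-input system attaining it. We regard this result, their Theorem 3, as the main theorem of [1], and prove it in full in Section 4. That section is independent of Sections 3, 5 and 6.

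The upper and lower bounds for $p=2$ are also presented as main results in [1]. We therefore prove all seven theorems of that paper and keep their numbering. No result of [1–3] is assumed. Subsection 2.3 states the problems, and Subsection 2.4 compares our arguments with the earlier ones.

## 2 Preliminaries and Problem Settings

### 2.1 Notation

Throughout, $1\le p\le\infty$, $1/\infty=0$ and $\mathbb N=\{1,2,\dots\}$. We write $|v|_p$ for the $l_p$ norm of a vector, $v^*$ for its conjugate transpose, and $(v_1,v_2)$ for vertical stacking. Inequalities and maxima are entrywise. For a real vector or signal $w$, put $w_\pm:=\max(\pm w,0)$, so that $w=w_+-w_-$. A square matrix is Metzler if its off-diagonal entries are nonnegative.

### 2.2 Preliminaries on Signals, Norms, and Cones

For a vector signal $w$ on $[0,\infty)$, let $\|w\|_p$ be the Lebesgue $p$-norm of $t\mapsto|w(t)|_p$. Directly from this definition,
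$$
\|(w_1,w_2)\|_p=\big|(\|w_1\|_p,\|w_2\|_p)\big|_p. \tag{1}
$$
The real signals of finite norm form $L_p$, and those that are nonnegative almost everywhere form $L_{p+}$. For a linear operator $G$, define
$$
\|G\|_p:=\sup_{w\in L_p,\ \|w\|_p=1}\|Gw\|_p,\qquad
\|G\|_{p+}:=\sup_{w\in L_{p+},\ \|w\|_p=1}\|Gw\|_p .
$$
The same notation is used for matrices acting on vectors. We call $G$ stable if $\|G\|_p<\infty$ for the exponent under discussion. The set of stable causal linear time-invariant (LTI) systems, of finite or infinite dimension, is denoted by $\mathcal G_{\rm LTI}$.

Among real symmetric matrices, $\mathcal{PSD}$ and $\mathcal{NN}$ denote the positive semidefinite and the entrywise nonnegative ones. The copositive cone $\mathcal{COP}$ consists of those $Q$ with $x^TQx\ge0$ for all $x\ge0$. It contains $\mathcal{PSD}+\mathcal{NN}$.

### 2.3 Problem Settings

The three problems studied in [1] are the following.

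**Problem 1 (Upper bounds).** Bound $\|G\|_{2+}$ from above for a given stable LTI system.

**Problem 2 (Uniform infimum).** Determine
$$
\nu_p^\star:=\inf_{G\in\mathcal G_{\rm LTI}\setminus\{0\}}\frac{\|G\|_{p+}}{\|G\|_p}.
$$

**Problem 3 (Lower bounds).** Bound $\|G\|_{2+}$ from below for a given stable LTI system.

### 2.4 Novel Aspects Over [1–3]

We know of no earlier proofs of these theorems outside [1–3]; for the content of [3] we rely on its description in [1]. The statements, the positive filters, the extremal delay system and the rectified cosine input all come from those papers. The proofs differ as follows.

(i) For Problem 1, the proof of Theorem 1 in [1,2] uses a structural lemma on the Lyapunov matrix, obtained from two Lyapunov equations. The proof of Theorem 2 there uses three small parameters, a Lyapunov equation, a Schur complement and a congruence transformation. We need none of these.

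(ii) For Problem 2, [1, Appendix C] proves three lemmas, computes the piecewise response to a truncated square wave, evaluates the input and output norms, and handles $p=\infty$ separately. We retain two of its elementary ingredients: the splitting $w=w_+-w_-$ and the bound $|a-b|\le\max(a,b)$ for $a,b\ge0$. The square-wave computation is replaced by one identity, based on the classical fact that geometric sequences are eigenvectors of the backward shift. The estimates then close into a chain that determines both norms of the extremal system at once.

(iii) For Problem 3, we dispense with the semi-infinite program and with separate multi-input constructions for zero, positive and infinite peak frequency. The matrix inequality of Theorem 7 is no longer needed for Theorem 6, and it reduces to the parallelogram law. One assertion of [1], the extension of Theorem 6 in its Subsection 6.3, is false as written and is corrected here (Remark 3).

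## 3 Main Results for $L_{2+}$ Upper Bounds

### 3.1 Upper Bounds from Positive Filters

Consider a finite-dimensional system and a filter driven by the same input,
$$
G:\ \ \dot x=Ax+Bw,\quad z=Cx+Dw,\qquad\qquad \dot x_f=A_fx_f+B_fw, \tag{2}
$$
with zero initial states. Here $A$ is Hurwitz, $A_f$ is Hurwitz and Metzler, and $B_f\ge0$. Put $x_a:=(x,x_f)$ and $z_f:=(x_f,w)$. For $\gamma>0$ and symmetric matrices $P,Q$, consider the condition
$$
2x_a^TP\begin{bmatrix}Ax+Bw\\A_fx_f+B_fw\end{bmatrix}
+|Cx+Dw|_2^2-\gamma^2|w|_2^2+z_f^TQz_f\le0
\quad\text{for all real }x,x_f,w. \tag{3}
$$
This is the linear matrix inequality (7) of [1], written as a quadratic form.

**Theorem 1.** *For the system (2), if (3) holds with a symmetric $P$ and some $Q\in\mathcal{COP}$, then $\|G\|_{2+}\le\gamma$.*

**Proof of Theorem 1.** Let $w\in L_{2+}$. Since $A_f$ is Metzler, $e^{A_ft}\ge0$ for $t\ge0$. Hence $z_f\ge0$ and $z_f^TQz_f\ge0$. Integrating (3) along the trajectory gives
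$$
\int_0^T\big(|z|_2^2-\gamma^2|w|_2^2\big)\,dt\le-x_a(T)^TPx_a(T).
$$
Since $A$ and $A_f$ are Hurwitz, $x_a\in L_2$. The right side therefore tends to zero along some sequence $T\to\infty$, and $\|z\|_2\le\gamma\|w\|_2$. ∎

This is the usual infinite-horizon argument for integral quadratic constraints [7], a connection anticipated in [2, Remark 3].

### 3.2 Monotonicity in the Filter Degree

Fix $\alpha<0$. The filter of degree $N$ used in [1,2] is the cascade
$$
\xi_0:=w,\qquad \dot\xi_k=\alpha\xi_k+\xi_{k-1}\quad(1\le k\le N),\qquad x_f:=(\xi_N,\dots,\xi_1). \tag{4}
$$
Let $\gamma_N(\mathcal K)$ be the infimum of those $\gamma>0$ for which (3) holds for this filter with some symmetric $P$ and some $Q\in\mathcal K$.

**Theorem 2.** *Let $\mathcal K$ be $\mathcal{COP}$ or $\mathcal{PSD}+\mathcal{NN}$. For the system (2) with the filters (4), $N_1\le N_2$ implies $\gamma_{N_2}(\mathcal K)\le\gamma_{N_1}(\mathcal K)$.*

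**Proof of Theorem 2.** Take $(\gamma,P,Q)$ feasible at degree $N_1$. Insert zero rows and columns into $P$ and $Q$ at the positions of the new states $\xi_k$, $N_1<k\le N_2$. These states do not enter the equations for $x,\xi_1,\dots,\xi_{N_1}$, so the left side of (3) is unchanged. Zero padding also preserves $\mathcal{COP}$, $\mathcal{PSD}$ and $\mathcal{NN}$. Thus the same $\gamma$ is feasible at degree $N_2$. ∎

## 4 Main Results for the Uniform Infimum of $\|G\|_{p+}/\|G\|_p$

We now prove the main theorem, which answers Problem 2.

**Theorem 3.** *For every $1\le p\le\infty$, we have $\nu_p^\star=2^{1/p-1}$. For every $L>0$, the system $G^\star(s)=1-e^{-Ls}$ satisfies $\|G^\star\|_{p+}=\nu_p^\star\|G^\star\|_p$.*

**Proof of Theorem 3.** Put $c:=2^{1-1/p}$. At each time, the nonzero entries of $(w_+,w_-)$ are the absolute values of the nonzero entries of $w$, so $\|(w_+,w_-)\|_p=\|w\|_p$. By (1) and Hölder's inequality in $\mathbb R^2$, every stable linear $G$ satisfies
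$$
\|Gw\|_p\le\|G\|_{p+}\big(\|w_+\|_p+\|w_-\|_p\big)\le c\,\|G\|_{p+}\|w\|_p . \tag{5}
$$
Hence $\nu_p^\star\ge1/c$. Both assertions now follow if we show
$$
2\ \le\ \|G^\star\|_p\ \le\ c\,\|G^\star\|_{p+}\ \le\ 2, \tag{6}
$$
because equality must then hold throughout.

Write $G^\star=I-S$, where the delay $S$ is an isometry that preserves nonnegativity. The middle inequality of (6) is (5). The right one holds because $|a-b|\le\max(a,b)\le|(a,b)|_p$ for $a,b\ge0$, so that
$$
\|w-Sw\|_p\le\|(w,Sw)\|_p=2^{1/p}\|w\|_p\qquad(w\in L_{p+}).
$$
For the left one, let $0<r<1$ and take the geometrically decaying input $w(t):=(-r)^{\lfloor t/L\rfloor}$. Then
$$
(G^\star w)(t+L)=w(t+L)-w(t)=-(1+r)\,w(t)\qquad(t\ge0).
$$
Thus $\|G^\star w\|_p\ge(1+r)\|w\|_p$, and we let $r\uparrow1$. ∎

**Remark 1.** Inequality (5) uses only linearity and boundedness. The proof therefore also covers the extension to time-varying and noncausal systems noted in [1].

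**Remark 2.** The value of $\nu_p^\star$ alone needs no limit. The static gain $\Delta:=[\,1\ \ {-1}\,]$ has $\|\Delta\|_{p+}\le1$ by the scalar inequality above, while an input $(w,-w)$ gives $\|\Delta\|_p\ge c$. So $\Delta$ attains the infimum for every $p$. The case $p=2$ appears in [1, Section 6].

## 5 Main Results for $L_{2+}$ Lower Bounds: Single-Input Case

### 5.1 An Inequality for Periodic Inputs

This subsection allows any number of inputs and is used again in Section 6.

We use the following standard facts for $p=2$ [8]. A system $G\in\mathcal G_{\rm LTI}$ acts on Laplace transforms as multiplication by a bounded analytic matrix function $G(s)$ on $\operatorname{Re}s>0$, with $G(\bar s)=\overline{G(s)}$. The limit $G(j\omega):=\lim_{\varepsilon\downarrow0}G(\varepsilon+j\omega)$ exists for almost every $\omega$, and
$$
\|G\|_2=\sup_{\operatorname{Re}s>0}\|G(s)\|_2=\operatorname*{ess\,sup}_{\omega>0}\|G(j\omega)\|_2 . \tag{7}
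$$
Where the limit does not exist, we set $G(j\omega):=0$.

The next lemma is the steady-state principle used in [1]. Periodic signals do not have finite energy, so we justify it in Appendix A.

**Lemma 1.** *Let $G\in\mathcal G_{\rm LTI}$ and $\omega>0$. Let $u\ge0$ be a continuous input of period $2\pi/\omega$, with complex Fourier coefficients $c_m$. Then*
$$
\sum_{m\in\mathbb Z}|G(jm\omega)c_m|_2^2\le\|G\|_{2+}^2\sum_{m\in\mathbb Z}|c_m|_2^2 .
$$

Following [1], take $h(t):=\max(2\cos t,0)$. It has mean square $1$ and Fourier series $\sum_{m\ge0}a_m\cos mt$, where
$$
a_0=\frac2\pi,\qquad a_1=1,\qquad a_{2k}=\frac{4(-1)^{k+1}}{\pi(4k^2-1)},\qquad a_{2k+1}=0\qquad(k\in\mathbb N).
$$
For a complex vector $v$ with $|v|_2=1$ and entries $v_i=|v_i|e^{j\theta_i}$, put $v^{[m]}_i:=|v_i|e^{jm\theta_i}$. For $N\in\mathbb N$, define
$$
\upsilon_N(G,v):=\sup_{\omega>0}\Big(a_0^2|G(0)v^{[0]}|_2^2+\frac12\sum_{m=1}^Na_m^2|G(jm\omega)v^{[m]}|_2^2\Big)^{1/2}. \tag{8}
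$$
This quantity is non-decreasing in $N$.

The nonnegative input $u_i(t):=|v_i|\,h(\omega t+\theta_i)$ has mean square $1$. Its Fourier coefficients are $c_0=a_0v^{[0]}$ and $c_m=\overline{c_{-m}}=a_mv^{[m]}/2$ for $m\ge1$. Applying Lemma 1, and then keeping only the term $m=1$ of (8), we obtain for every unit vector $v$
$$
\|G\|_{2+}\ \ge\ \upsilon_N(G,v)\ \ge\ \frac1{\sqrt2}\sup_{\omega>0}|G(j\omega)v|_2 . \tag{9}
$$

### 5.2 Strict Lower Bounds

**Theorem 4.** *Let $G\in\mathcal G_{\rm LTI}$ be nonzero, finite-dimensional and single-input. Then $\|G\|_{2+}>\|G\|_2/\sqrt2$. If $\|G\|_2=|G(0)|_2$, then $\|G\|_{2+}=\|G\|_2$.*

**Theorem 5.** *Let $G\in\mathcal G_{\rm LTI}$ be nonzero, finite-dimensional and single-input. Then $\upsilon_N(G,1)$ is non-decreasing in $N$, and*
$$
\|G\|_{2+}\ge\upsilon_N(G,1)\ge\|G\|_2/\sqrt2\qquad(N\in\mathbb N).
$$
*The second inequality is strict for all sufficiently large $N$.*

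**Proof of Theorems 4 and 5.** The non-strict inequalities follow from (9) and (7). Lemma 1 with $u\equiv1$ gives $\|G\|_{2+}\ge|G(0)|_2$, which proves the second assertion of Theorem 4.

For strictness, let $|G(j\omega)|_2$ attain its maximum at $\omega^\star\in[0,\infty]$. Some $k\in\mathbb N$ has $G(j2k\omega^\star)\ne0$. Indeed, $2k\omega^\star=\omega^\star$ if $\omega^\star\in\{0,\infty\}$, and otherwise we use that a nonzero rational function has finitely many zeros. Letting $\omega\to\omega^\star$ in (8) gives, for $N\ge2k$,
$$
2\upsilon_N(G,1)^2\ge\|G\|_2^2+a_{2k}^2|G(j2k\omega^\star)|_2^2>\|G\|_2^2 . \qquad ∎
$$

## 6 Main Results for $L_{2+}$ Lower Bounds: Multi-Input Case

### 6.1 Lower Bounds at Any Peak Frequency

As in [1], the bound is built from a frequency at which the peak gain is attained. We write $G(j\infty):=\lim_{\omega\to\infty}G(j\omega)$ when this limit exists.

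**Theorem 6.** *Let $G\in\mathcal G_{\rm LTI}$ satisfy $\|G\|_2=\|G(j\omega^\star)\|_2$ for some $\omega^\star\in[0,\infty]$. Let $v$ be a unit right singular vector for the largest singular value of $G(j\omega^\star)$, chosen real if $\omega^\star=0$. Then $\upsilon_N(G,v)$, defined by (8), is non-decreasing in $N$, and*
$$
\|G\|_{2+}\ge\upsilon_N(G,v)\ge\|G\|_2/\sqrt2\qquad(N\in\mathbb N).
$$

**Proof of Theorem 6.** By (9), it suffices to see that $\sup_{\omega>0}|G(j\omega)v|_2\ge|G(j\omega^\star)v|_2$. This is immediate for $0<\omega^\star\le\infty$. For $\omega^\star=0$, apply (7) to the real single-input system $G(s)v$. ∎

**Remark 3.** For $\omega^\star<\infty$, (8) is exactly the bound of [1]. For $\omega^\star=\infty$, [1, Subsections 6.3 and 6.4] instead prescribes $v^{[m]}=v$ for all $m$. This need not give a lower bound. Take
$$
G(s)=\frac{s}{s+1}\,[\,1\ \ {-1}\,],\qquad v=\frac1{\sqrt2}(1,-1).
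$$
The peak gain $\sqrt2$ is attained only at infinity, and Remark 2 gives $\|G\|_{2+}\le\|s/(s+1)\|_2\,\|\Delta\|_{2+}\le1$. With $v^{[m]}=v$ and $N=2$, however, the expression under the supremum in (8) tends to $\sqrt{1+a_2^2}>1$ as $\omega\to\infty$. The same example refutes the strict inequality $\|G\|_{2+}>\|G\|_2/\sqrt2$ asserted in that case. Keeping the phases $e^{jm\theta_i}$, as in Theorem 6, restores the non-strict bound.

### 6.2 Lower Bound for Matrices

**Theorem 7.** *Let $M$ be a real matrix, let $v$ be a real unit right singular vector for its largest singular value, and put $v_{\rm abs}:=v_++v_-$. Then*
$$
\|M\|_{2+}\ge\frac1{\sqrt2}\sqrt{\|M\|_2^2+|Mv_{\rm abs}|_2^2}.
$$

**Proof of Theorem 7.** We have $|Mv|_2=\|M\|_2$ and $|v_+|_2^2+|v_-|_2^2=1$. The parallelogram law gives
$$
|Mv|_2^2+|Mv_{\rm abs}|_2^2=2|Mv_+|_2^2+2|Mv_-|_2^2\le2\|M\|_{2+}^2 . \qquad ∎
$$

## 7 Conclusion

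The sharp ratio $2^{1/p-1}$ and the extremality of $1-e^{-Ls}$ follow together, for all $1\le p\le\infty$, from (5) and the chain (6). The upper bound theorems of [1] need only square integrability of the state and zero padding. Its lower bound theorems follow from Lemma 1 and the parallelogram law, once the prescription at infinite frequency is corrected. These arguments do not settle the question, left open in [1], of whether the upper bounds converge to $\|G\|_{2+}$.

## Appendix A: Proof of Lemma 1

Put $T:=2\pi/\omega$. For a continuous $T$-periodic function $f$, the Abel mean
$$
\mathcal A_\varepsilon f:=2\varepsilon\int_0^\infty e^{-2\varepsilon t}f(t)\,dt=\frac{2\varepsilon}{1-e^{-2\varepsilon T}}\int_0^Te^{-2\varepsilon t}f(t)\,dt
$$
tends to the average of $f$ over one period as $\varepsilon\downarrow0$.

Fix $N$, and put $d_m:=G(jm\omega)c_m$ and $\sigma:=\sum_{|m|\le N}|d_m|_2^2$. Define
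$$
u_\varepsilon(t):=\sqrt{2\varepsilon}\,e^{-\varepsilon t}u(t),\qquad
y_\varepsilon(t):=\sqrt{2\varepsilon}\,e^{-\varepsilon t}\sum_{|m|\le N}d_me^{jm\omega t}.
$$
Then $u_\varepsilon\in L_{2+}$. By Parseval's identity, $\|u_\varepsilon\|_2^2\to\sum_m|c_m|_2^2$ and $\|y_\varepsilon\|_2^2\to\sigma$. Evaluating the Laplace transform of $Gu_\varepsilon$ at the points $\varepsilon+jm\omega$ gives
$$
\int_0^\infty y_\varepsilon^*\,(Gu_\varepsilon)\,dt
=\sum_{|m|\le N}d_m^*\,G(\varepsilon+jm\omega)\,\mathcal A_\varepsilon\big(e^{-jm\omega t}u\big)\ \longrightarrow\ \sigma .
$$
Any term for which $G(\varepsilon+jm\omega)$ has no limit vanishes, since $d_m=0$ by our convention.

By the Cauchy–Schwarz inequality, the integral has modulus at most $\|G\|_{2+}\|u_\varepsilon\|_2\|y_\varepsilon\|_2$. Hence $\sigma\le\|G\|_{2+}^2\sum_m|c_m|_2^2$, and we let $N\to\infty$. ∎
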